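\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Kyle Meets Shannon:\\ Price Discovery with Many Well-Spread Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much information reaches prices in a large one-period Kyle market for
contingent claims. The insider knows which of $K$ stories about $n$ claims is true, where
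$K\to\infty$ and $K\le 2^{n/2}$. The stories are assumed to be well spread, meaning that in
noise-adjusted units they form a capacity-achieving code. This holds for most configurations
of equally likely stories in a ball, and for nearly orthonormal ones. In every equilibrium,
pure or mixed, prices then reveal the fraction $1-K^{-2/n}+o(1)$ of the variance of the
insider's information. We also determine profit, prices and cross-price impact to leading
order, and show that listing additional derivatives can make the original prices less
informative. Equilibria exist under every finite position limit, and the results hold for all
limits above an explicit level, including no limit.
\end{abstract}

\section{Introduction}

How much of what an informed trader knows ends up in prices? For one round of trade in an asset
with a normal payoff, \citet{kyle} gives a number: one half of the variance. Derivative payoffs
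are not jointly normal, however, and private information about them can take many forms.
\citet{kt} therefore pose the question in an Arrow--Debreu market, where the insider knows which
of $K$ ``stories'' about the payoff distribution is true and can trade every contingent claim.
They propose an invariance principle: the informativeness of prices is governed by the number of
stories and is unaffected by their content.

We prove a law of this kind for large markets. It involves the number of claims as well as the
number of stories. Suppose that $K$ is large, that the stories differ along $n$ payoff
dimensions, and that $K\le 2^{n/2}$, so that the insider has at most half a bit of information
per dimension. Suppose also that the stories are \emph{well spread} (Assumption~\ref{ass}). This is a
condition on primitives. It holds with high probability for equally likely stories drawn at random from a
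noise-adjusted ball or sphere, and it holds in the canonical game of \citet{kt}. Then in
\emph{every} equilibrium the share of variance revealed by prices is
\begin{equation}\label{eq:law}
1-K^{-2/n}+o(1).
\end{equation}
The share is zero at the Arrow--Debreu end of the range, where each story has a claim of its
own. It is Kyle's one half at the other end.

The reason is that order flow is a noisy communication channel, and the insider is a sender who
does not want to be understood. Larger trades raise the capacity of the channel. Once capacity
exceeds $\log K$, the market maker can identify the story and the insider's advantage is gone. So
the insider trades up to capacity and stops there. Formula~\eqref{eq:law} is Shannon's capacity
formula, solved for the informed share of order-flow variance.

The difficulty is to show that nothing else can happen. The insider may randomize, imitate another
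story, or trade one claim in order to move the price of another. The pricing rule is a nonlinear
function of all order flows, and we cannot compute it. Instead we bound the profit the insider can
secure against any pricing rule, and the profit that Bayesian prices can leave to any strategy.
The two bounds meet, and they meet at a single outcome.

Three consequences follow under the same assumptions. First, cross-price impact is asymptotically
proportional to the posterior covariance of payoffs, as \citet{kt} propose, and we find the
constant. Second, the natural measures of efficiency disagree. Prices contain almost all of the
insider's information when it is counted in bits, and they reveal the share~\eqref{eq:law} of its
variance, yet the weight they put on the true story tends to zero. Third, derivatives can dilute
price discovery. In our example, doubling the number of claims without changing the information lowers
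the share revealed by the \emph{original} prices from $50\%$ to $29\%$.

The results are asymptotic, and they do not cover arbitrary configurations of stories. As for
existence, we obtain an equilibrium under every finite position limit. With no limit, we obtain
one for stories drawn from a sphere with $\log K$ of order $n$, after a vanishing perturbation of the prior.

\paragraph{Related Literature}
Our model is that of \citet{kt}, with mixed strategies allowed; \citet{kt2} give a continuum
version. These papers reduce the game to a symmetric one and conclude that the law of the posterior
depends on $K$ alone. The reduction is valid for orthogonal stories of equal strength.
Section~\ref{sec:eff} shows that it fails in general, and we do not use it.

With jointly normal payoffs, the linear multi-asset equilibrium is known \citep{ck,gmbb}.
Statements about all equilibria are much harder to obtain. Uniqueness for a single normal asset was
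proved only recently, by \citet{mt}. \citet{kl} obtain mixed equilibria of single-asset games with
bounded orders. General payoff distributions are tractable in continuous time through optimal
transport \citep{bcel}, and \citet{vx} add an entropy cost of acquiring information to that model. In
our model information is free, and entropy enters through the market maker's inference. The
informational effects of opening a derivative market are studied by \citet{stein}, \citet{back} and
\citet{bh}. We know of no earlier result that determines price informativeness across all
equilibria of a one-period Kyle market with many non-Gaussian assets.

Our tools come from information theory. Random codes achieve capacity \citep{shannon}. The output of
a good code is close to Gaussian noise \citep{sv}, so that Lipschitz statistics of the two nearly
agree \citep{pv}. The estimation error of such a code follows the Gaussian formula up to capacity
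and then drops to zero \citep{mgs}; see \citet{nz} for nearly orthogonal signals.
Proposition~\ref{prop:spread} and Lemma~\ref{lem:camo} are versions of these known facts. They concern
a sender whose strategy is fixed. Our contribution is the pair of matching bounds over all strategies
and all pricing rules, and the equilibrium results that follow from them.

\medskip
Section~\ref{sec:int} explains the mechanism and Section~\ref{sec:model} sets up the game.
Sections~\ref{sec:inf} and~\ref{sec:guar} give the two bounds, which Section~\ref{sec:eq} combines.
Sections~\ref{sec:pd} and~\ref{sec:der} draw the consequences for price discovery. All proofs are in the Appendix.

\section{Basic Intuition}\label{sec:int}

This section is heuristic. Let the payoff vector $V$ be one of $K$ equally likely points scattered on
the unit sphere of $\mathbb R^n$, and let noise trades $Z$ be standard normal. Suppose that the insider
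orders $aV$. The informed share of order-flow variance is then $\rho_a=a^2/(n+a^2)$.

For small $a$, many stories fit the order flow, and the market maker can do no better than linear
regression. Prices reveal the share $\rho_a$, and the insider earns $\sqrt{n\rho_a(1-\rho_a)}$. This is
Kyle's tradeoff, with its peak at $\rho_a=\frac12$. But the list of stories is finite. When
$\frac n2\log(1+a^2/n)$ passes $\log K$, only one story fits and profit drops to zero. This happens at the
scale $a=\alpha$ where $\rho_a$ equals $\rho=1-K^{-2/n}$. If $K\le2^{n/2}$, the insider reaches this
cliff no later than the peak.

To see why other strategies do not help, describe any outcome by the revealed share $q$ and the profit
$t$. Bayesian pricing confines $(q,t)$ to the ellipse
\[
t^2\le nq(1-q).
\]
Prices are averages of stories, and we show that this confines $(q,t)$ to the half-plane
\[
t\le\alpha(1-q).
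\]
The highest point of the intersection is the corner $q=\rho$, $t=\alpha(1-\rho)$. We also show that the
insider can secure this profit even against a market maker who quotes the least favorable story after
every order flow. Every equilibrium must therefore sit at the corner.

\section{General Model}\label{sec:model}

A risk-neutral insider observes one of the signals, or stories, $s_1,\dots,s_K$, where $K\ge2$. Its
index $S$ has prior probabilities $\pi_k>0$. There are finitely or countably many claims $x_i$, with
expected payoffs $\eta(x_i\mid s_k)$. For Arrow--Debreu claims these are state probabilities, but we
allow any real numbers. Noise orders are independent $\cN(0,\sigma_i^2)$ variables with $\sigma_i>0$.

We measure everything in units of noise. Fix a reference payoff profile $\eta_0$ and a radius $r>0$ such
that the vectors
\[
v_k=\Big(\frac{\sigma_i\,[\eta(x_i\mid s_k)-\eta_0(x_i)]}{r}\Big)_{i\ge1}
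\]
satisfy $|v_k|\le1$, where $|\cdot|$ is the $\ell^2$ norm. Put $V=v_S$. A portfolio $W$ is represented by
the order $\xi=(W(x_i)/\sigma_i)_i\in\ell^2$. Orders must satisfy $|\xi|\le b$, where the position limit
$b$ may be infinite. The case $b=\infty$ is that of \citet{kt}.

A strategy assigns to each story a probability distribution $\mu_k$ over orders. The insider draws
$X\sim\mu_S$. The market maker sees $Y=X+Z$, where $Z$ is a standard normal sequence independent of
$(S,X)$, and sets the price vector
\[
P=P(Y)=\E[V\mid Y].
\]
All orders induce equivalent laws of $Y$, so Bayes' rule also determines prices after any deviation. Let
$\overline P(\xi)=\E P(\xi+Z)$. Under story $k$, the expected profit from $\xi$, in units of $r$, is
\[
J_k(\xi)=\xi\cdot\big(v_k-\overline P(\xi)\big).
\]

\begin{definition}
A strategy is an \textbf{equilibrium} if, for each $k$, $\mu_k$-almost every order maximizes $J_k$ under
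the prices that the strategy induces. We write $u_k$ for the maximum and $\Pi=\sum_k\pi_ku_k$.
\end{definition}

For a random vector $A$, write $\|A\|^2=\E|A|^2$ and $\Var A=\|A-\E A\|^2$. We denote entropy by $H$ and
mutual information by $I$, using natural logarithms. Price informativeness can be measured by $I(S;P)$
or by
\[
\cR=\frac{\Var P}{\Var V},\qquad \cI=\E\big[\pi_1(S\mid Y)\big],
\]
where $\pi_1$ is the posterior. The first is Kyle's variance ratio, aggregated in noise-adjusted units.
The second is the efficiency index of \citet{kt}, averaged over stories.

\subsection*{Well-Spread Stories}

Let $F$ be an $n$-dimensional subspace of orders with $K\le2^{n/2}$. One may think of $F$ as the space
of all $n$ claims, or as a space of payoff factors that nearly contains the stories. The subscripts $F$ and
$\perp$ denote projections on $F$ and on its orthogonal complement. Put
\begin{equation}\label{eq:const}
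\rho=1-K^{-2/n}\le\tfrac12,\qquad \alpha=\sqrt{\frac{n\rho}{1-\rho}},\qquad
\lambda=\frac\rho\alpha=\sqrt{\frac{\rho(1-\rho)}n}.
\end{equation}
Thus $\alpha$ solves $\frac n2\log(1+\alpha^2/n)=\log K$. Let $Y_a=aV_F+Z_F$ be the order flow that
proportional trading at scale $a$ would generate in $F$.

\begin{definition}
The \textbf{defect} of the economy is $\delta=1-I(S;Y_\alpha)/\log K\in(0,1]$.
\end{definition}

The defect does not involve equilibrium. It is small when proportional orders of size $\alpha$, the least
size that could convey $\log K$ nats, come close to doing so.

\begin{assumption}\label{ass}
We consider a sequence of economies, each with its subspace $F$, along which $K\to\infty$,
$K\le2^{n/2}$, $b\ge\alpha$, and the stories are \textbf{well spread}: $\delta\to0$.
\end{assumption}

\begin{proposition}\label{prop:spread}
Let the prior be uniform and $K\le2^{n/2}$.

(i) Draw the stories independently from a distribution $\nu$ on the unit ball of $F$. Let $\kappa$ be the
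quadratic Wasserstein distance from $\nu$ to $\cN(0,\mathrm{Id}/n)$. Then the mean of $\delta$ is at most
\[
2\kappa+2\kappa^2+\frac{2+\sqrt{2\log K}}{\log K}.
\]

(ii) Suppose that the stories lie in $F$ and that, for some $\theta\in[0,1)$, we have
$v_k\cdot(v_k-v_l)\ge1-\theta$ for all $k\ne l$. Then $\delta\le2\theta+(1+4\sqrt{\log K})/\log K$.
\end{proposition}

\begin{example}[Random stories]\label{ex:random}
For the uniform distribution on the unit sphere or ball of $F$, coupling along rays gives
$\kappa=O(n^{-1/2})$. So $\delta\to0$ in probability whenever $K\to\infty$ and $K\le2^{n/2}$. The defect
depends continuously on the projections of the stories on $F$. If there are enough claims, it therefore stays
small after a slight perturbation that makes the stories linearly independent.

Any such configuration arises in an Arrow--Debreu market with finitely many states. Take $\eta_0$ strictly
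positive, place the stories in the hyperplane $\sum_iv(i)/\sigma_i=0$, and take $r$ small.
\end{example}

\begin{example}[The canonical game]
If the insider knows which of $K$ equally likely states will occur and noise is the same in all markets,
the $v_k$ can be taken orthonormal. Part (ii) applies with $n=K$ and $\theta=0$.
\end{example}

\begin{example}[Unequal claims]\label{ex:unequal}
Take $n$ claims with $\eta(x_i\mid s_k)=\eta_0(x_i)\pm d_i$, with independent fair signs, a uniform prior,
and arbitrary $d_i$ and $\sigma_i$. Let $r^2=\sum_i\sigma_i^2d_i^2$ and
$n_{\rm eff}=r^4/\sum_i\sigma_i^4d_i^4$. Hoeffding's inequality gives
$\Prob(v_k\cdot v_l>\theta)\le e^{-\theta^2n_{\rm eff}/2}$. By part (ii), $\delta\to0$ in probability if
$K\to\infty$ and $\log K=o(n_{\rm eff})$.
\end{example}

\section{Cross-Market Inference}\label{sec:inf}

We first ask which outcomes Bayesian pricing permits. For any strategy, put
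\[
q=\|P_F\|^2,\qquad t=\E[Z_F\cdot P].
\]
When the defect is small, $q$ is close to the revealed share $\cR$. The number $t$ is the noise traders'
expected loss on their orders in $F$.

\begin{theorem}\label{thm:inf}
Let $K\le2^{n/2}$. Under every strategy,
\begin{align}
\big\|P_F-qV_F-\tfrac tnZ_F\big\|^2&\le q(1-q)-\frac{t^2}n,\label{eq:ellipse}\\
\alpha q+t&\le\alpha\big(1+\sqrt{2\delta}\big).\label{eq:line}
\end{align}
In every equilibrium, $\Pi=\E[Z\cdot P]$ and $|\Pi-t|\le\alpha\sqrt{2\delta}$.
\end{theorem}

These are the ellipse and the half-plane of Section~\ref{sec:int}. Inequality~\eqref{eq:line} comes from
valuing a hypothetical portfolio, $Y_\alpha$, at the actual prices. Its expected value is $\alpha q+t$. Its
value can never exceed its payoff under the most favorable story, and that payoff does not depend on how the
insider trades.

\section{The Insider's Guarantee}\label{sec:guar}

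We next ask what the insider can earn without knowing the market maker's beliefs.

\begin{theorem}\label{thm:guar}
Let $K\le2^{n/2}$. There is a scale $a\in[(1-\delta^{1/3})\alpha,\alpha]$ such that the order $X=aV_F$
earns an ex ante expected profit of at least
\[
\alpha\big(1-\rho-5\delta^{1/3}\big)
\]
against every measurable pricing rule with values in the convex hull of the stories.
\end{theorem}

Just below capacity, order flow looks like Gaussian noise. A hostile market maker can then do little more
than quote the story that best matches this noise. With only $K$ stories to choose from, the best match is
no closer than the one a Bayesian would find.

\section{Equilibrium}\label{sec:eq}

In Theorems~\ref{thm:main}, \ref{thm:impact} and~\ref{thm:eff}, an arbitrary equilibrium is selected in each
economy of the sequence. The error terms are therefore uniform over equilibria and over position limits
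$b\in[\alpha,\infty]$.

\begin{theorem}[Capacity law]\label{thm:main}
Under Assumption~\ref{ass}, in every equilibrium:

(i) $\cR=1-K^{-2/n}+o(1)$;

(ii) $\Pi=(1+o(1))\sqrt{n\rho(1-\rho)}$;

(iii) $\|P-\lambda(\alpha V+Z_F)\|\to0$.
\end{theorem}

Part (iii) says that the equilibrium price, as a function of the story and the noise trades, is
asymptotically unique. It is linear, although we place no restriction on the form of strategies. At
$K=2^{n/2}$, the coefficients are those of Kyle's equilibrium for $n$ independent assets of variance $1/n$.
When $\log K=o(n)$, as in the canonical game, prices reveal a vanishing share of the variance and the insider
earns $(1+o(1))\sqrt{2\log K}$.

\begin{proposition}[Existence]\label{prop:exist}
(i) Every economy with $b<\infty$ has an equilibrium.

(ii) Let Assumption~\ref{ass} hold with uniform priors and $\liminf\rho>0$. Suppose that the stories are
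distinct points of the unit sphere of $F$, with no $n+1$ of them in an affine hyperplane of $F$. Then, far
enough along the sequence, there is a full-support prior for which the game with $b=\infty$ has an equilibrium.
These priors approach the uniform prior in total variation, and their defects tend to zero.
\end{proposition}

The geometric conditions in (ii) hold almost surely for stories drawn uniformly from the sphere. The next
result shows that some upper bound on $K$ is needed in Theorem~\ref{thm:main}, since $1-K^{-2/n}$ eventually
exceeds $0.9$.

\begin{proposition}\label{prop:large}
Draw $K\ge2^{n/2}$ equally likely stories independently and uniformly from the unit sphere of $F$, and let
$b\ge\sqrt n$. As $n\to\infty$, with probability tending to one, every equilibrium satisfies
$0.1-o(1)\le\cR\le0.9+o(1)$.
\end{proposition}

\section{Price Discovery}\label{sec:pd}

\subsection{Informed Demand and Price Impact}

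The insider earns nothing on the part of an order that the market maker can infer. The remaining part is
$\widetilde X=\E[Z\mid Y]-Z$, which equals $X-\E[X\mid Y]$ whenever $X$ is integrable. Price impact is the
operator $\Lambda$ defined by
\[
\Lambda h=\E\Big[\frac{d}{d\epsilon}\overline P(X+\epsilon h)\Big|_{\epsilon=0}\Big].
\]
Let $C=\E[\Cov(V\mid Y)]$ be the expected posterior covariance, and let $\|\cdot\|_{\rm tr}$ be the trace norm.

\begin{theorem}\label{thm:impact}
Under Assumption~\ref{ass}, in every equilibrium:

(i) $\big\|\E[\widetilde X\mid S]-\alpha\,\E[V-P\mid S]\big\|=o(\alpha)$;

(ii) $\|\Lambda-\alpha C\|_{\rm tr}=o(\alpha)$.

\noindent Both errors are of lower order, since $\|\E[V-P\mid S]\|$ and $\|C\|_{\rm tr}$ are at least
$\frac12-o(1)$.
\end{theorem}

Hidden demand is thus, on average, proportional to mispricing. In the original units, the operator $\alpha C$
gives an impact of orders for $x_j$ on the price of $x_i$ equal to
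\[
\frac\alpha r\;\E\Big[\Cov\big(\eta(x_i\mid\cdot),\eta(x_j\mid\cdot)\bigm|Y\big)\Big].
\]
In the linear Gaussian equilibrium with unit noise, impact is instead proportional to the square root of the
covariance matrix \citep{ck,gmbb}. The two predictions differ when claims are unequal, as in
Example~\ref{ex:unequal}.

\subsection{Information Efficiency of Prices}\label{sec:eff}

\begin{theorem}\label{thm:eff}
Under Assumption~\ref{ass}, in every equilibrium, $I(S;P)/\log K\to1$ and $\cI\to0$.
\end{theorem}

Prices leave only $o(\log K)$ nats of uncertainty about the story. That remainder is enough to protect the
insider's profit. No observer of the order flow can name the true story with probability above $\sqrt\cI$,
because $\cI=\E\sum_k\pi_1(k\mid Y)^2$.

\paragraph{What Is Invariant}
Among well-spread economies with $K\le2^{n/2}$, informativeness is asymptotically independent of the content of
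the stories. It does not, however, depend on $K$ alone. Section~7.3 of \citet{kt} asserts that, under a uniform
prior, the expected posterior always puts weight $\cI$ on the true story and equal weights on the others. This
would give
\[
\E[P\mid S]-\E V=\Big(\cI-\frac{1-\cI}{K-1}\Big)(V-\E V),
\]
and hence $\cR\le\cI$. In Example~\ref{ex:random} with $K=2^{n/2}$, we have $\cR\to\frac12$ and $\cI\to0$, even
when the stories are linearly independent. So for large $n$ no equilibrium of these economies has that posterior.

The discrepancy arises in the reduction to the canonical game. In the notation of that paper, the substitution
$\hat d=\mathbf Ld$ removes the information intensity matrix $\mathbf L$ from the posterior, but it turns the
payoff $e_k^T\mathbf L^2d$ into $e_k^T\mathbf L\hat d$. The remaining factor is harmless when $\mathbf L$ is a
multiple of the identity. In general it changes the insider's incentives.

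\section{Implications for Derivative Markets}\label{sec:der}

Listing new claims raises $n$ and leaves $K$ unchanged. To isolate this effect, start with $n_0$ underlying
assets, $n_0$ even, and $K=2^{n_0/2}$ equally likely stories. Add $m-1$ further blocks of $n_0$ claims. For each
story and block, draw the payoff vector independently and uniformly from the sphere of radius $\sqrt{n_0}$. Every
market has unit noise, and we take $n=mn_0$, $\eta_0=0$ and $r=\sqrt n$.

The payoffs of the underlying assets almost surely identify the story. The new claims are therefore derivatives
on those assets, and they bring no new information with them.

\begin{corollary}\label{cor:der}
Fix $m\ge1$, let $b\ge\alpha$, and let $n_0\to\infty$. Uniformly over equilibria, the share of the underlying
assets' variance that their prices reveal converges in probability to $\rho=1-2^{-1/m}$. The insider's profit per
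underlying asset, $r\Pi/n_0$, converges in probability to $m\sqrt{\rho(1-\rho)}$.
\end{corollary}

Going from $m=1$ to $m=2$ lowers the revealed share from $0.50$ to $0.29$, and raises profit per underlying asset
from $0.50$ to $0.91$. Noise trading in the underlying assets has not changed. But trades in all markets now draw on
one budget of concealment, and the insider spends part of it on the derivatives. The mechanism suggests that option
listing is most likely to weaken price discovery when private information concerns a limited set of scenarios.

\section{Conclusion}

In a large market with well-spread stories and at most half a bit of private information per claim, price discovery
is set by the capacity of the order-flow channel. Three questions remain. We have not determined the revealed share
for $K>2^{n/2}$, where our two bounds separate. We have not solved the case in which $\log K$ is of order $n$ and the
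noise-adjusted stories are far from isotropic. Finally, we have not proved existence without a position limit for a
prescribed prior.

\appendix
\section{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection{Preliminaries}

Besides the elementary properties of entropy and mutual information \citep{ct}, we use four standard facts.
\begin{itemize}
\item[(F1)] A random vector $A$ in $\mathbb R^d$ has differential entropy at most $\frac d2\log(2\pi e\Var A/d)$.
\item[(F2)] If $U$ is bounded and independent of a standard normal vector $G$, then $a\mapsto I(U;aU+G)$ is
continuous on $[0,\infty)$, with derivative $a\|U-\E[U\mid aU+G]\|^2$ for $a>0$ \citep{gsv}.
\item[(F3)] If $\gamma=\cN(0,c^2\mathrm{Id})$, then $W_2(\nu,\gamma)^2\le2c^2D(\nu\|\gamma)$, where $W_2$ is the
quadratic Wasserstein distance and $D$ is relative entropy \citep{tal}.
\item[(F4)] A $1$-Lipschitz function of a standard normal vector has variance at most one. This is the Gaussian
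Poincar\'e inequality.
\end{itemize}
Since $\rho\le\frac12$ and $2\log K=-n\log(1-\rho)$,
\begin{equation}\label{eq:sizes}
n\rho\le2\log K\le\alpha^2\le2n\rho\le n.
\end{equation}
For $y\in F$ let $\psi(y)=\max_kv_k\cdot y$. This function is $1$-Lipschitz. Put $c_a^2=1+a^2/n$ and
$\rho_a=a^2/(n+a^2)$, so that $\rho_\alpha=\rho$ and $c_\alpha\sqrt{n\rho}=\alpha$. Inner products of $Z$ or $Y$ with
payoffs or prices are taken after projecting on the finite-dimensional span of the stories.

\begin{lemma}\label{lem:rd}
Let $G$ be standard normal in $\mathbb R^d$ and let $T$ take at most $K$ values. Then
\begin{equation}\label{eq:rd}
\log K\ge I(T;G)\ge-\frac d2\log\Big(1-\frac{\|\E[G\mid T]\|^2}d\Big)\ge\frac12\|\E[G\mid T]\|^2 .
\end{equation}
The bound $\|\E[G\mid T]\|^2\le2I(T;G)$ also holds for an infinite standard normal sequence. If $G$ is standard normal
in $F$, then $\|\E[G\mid T]\|\le\sqrt{n\rho}$ and $\E\psi(G)\le\sqrt{n\rho}$.
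\end{lemma}

\begin{proof}
The conditional differential entropy of $G$ given $T$ is at most the differential entropy of $G-\E[G\mid T]$. The latter
vector has variance $d-\|\E[G\mid T]\|^2$, so (F1) gives~\eqref{eq:rd}. For a sequence, apply~\eqref{eq:rd} to the first
$d$ coordinates and let $d\to\infty$. For $d=n$, \eqref{eq:rd} gives $\|\E[G\mid T]\|^2\le n\rho$. Taking $T$ to maximize
$v_k\cdot G$ gives $\E\psi(G)=\E[v_T\cdot\E[G\mid T]]\le\sqrt{n\rho}$.
\end{proof}

Let $e(a)=\|\E[aV_F\mid Y_a]-\rho_aY_a\|^2$. This measures how far inference about a proportional order is from linear.

\begin{lemma}\label{lem:camo}
(i) $\Var V_F\ge1-2\delta$. Consequently $\|V_\perp\|^2\le2\delta$ and $|\E V|^2\le2\delta$.

(ii) For each $a\in[0,\alpha]$ there is a standard normal vector $G_a$ in $F$, generated from $Y_a$ and an independent
randomization, such that $\|Y_a-c_aG_a\|\le\alpha\sqrt{2\delta}$. Consequently
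\begin{equation}\label{eq:psi}
\E\psi(Y_a)\le\alpha\big(1+\sqrt{2\delta}\big).
\end{equation}

(iii) For each $\theta\in(0,1]$ there is $a\in[(1-\theta)\alpha,\alpha]$ with $e(a)\le\delta\alpha^2/(2\theta)$.
\end{lemma}

\begin{proof}
Let $\tau=1-\Var V_F$. By (F1),
\[
(1-\delta)\log K\le\frac n2\log\Big(1+\frac{\alpha^2(1-\tau)}n\Big)=\log K+\frac n2\log(1-\rho\tau).
\]
Thus $n\rho\tau/2\le\delta\log K\le\delta n\rho$. Together with $\|V\|\le1$, this proves (i).

Define $\Delta(a)=n\log c_a-I(S;Y_a)$. Then $\Delta(0)=0$ and $\Delta(\alpha)=\delta\log K\le\delta\alpha^2/2$. We have
\[
\|aV_F-\rho_aY_a\|^2\le(1-\rho_a)^2a^2+\rho_a^2n=a^2(1-\rho_a).
\]
By Pythagoras' theorem and (F2), for all $a>0$,
\begin{equation}\label{eq:ea}
0\le e(a)\le a^2(1-\rho_a)-a^2\|V_F-\E[V_F\mid Y_a]\|^2=a\Delta'(a).
\end{equation}
So $\Delta$ is nondecreasing. The mean value theorem gives $a\in((1-\theta)\alpha,\alpha)$ with
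$\Delta'(a)\le\delta\alpha/(2\theta)$, which proves (iii).

The differential entropy of $Y_a$ is $I(S;Y_a)+\frac n2\log(2\pi e)$, and $\|Y_a\|^2\le nc_a^2$. Hence the relative entropy
of $Y_a$ with respect to $\cN(0,c_a^2\mathrm{Id})$ is at most $\Delta(a)$. For $a\le\alpha$ we have
$\Delta(a)\le\delta\alpha^2/2$ and $c_a^2\le2$, so (F3) gives the coupling in (ii). By Lemma~\ref{lem:rd},
$\E\psi(Y_a)\le c_a\sqrt{n\rho}+\alpha\sqrt{2\delta}$, which gives~\eqref{eq:psi}.
\end{proof}

We will often draw a second index $S'$ from the conditional law of $S$ given $Y$, using independent randomization, and write
$V'=v_{S'}$. Then $S'$ has law $\pi$ and
\begin{equation}\label{eq:rep}
\E[V'\mid S,X,Z]=P.
\end{equation}
Both statements remain true if $S'$ is drawn from the conditional law of $S$ given $P$, since $\E[V\mid P]=P$.

\subsection{Proof of Proposition~\ref{prop:spread}}

Under the uniform prior, $\delta\log K=H(S\mid Y_\alpha)$. Work in $F$, write $Z$ for $Z_F$, and let $\varphi$ be its density.
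By Bayes' rule,
\begin{equation}\label{eq:equiv}
H(S\mid Y_\alpha)=\E\log\Big(1+\sum_{l\ne S}\frac{\varphi(Y_\alpha-\alpha v_l)}{\varphi(Z)}\Big).
\end{equation}

(i) Let expectations include the draw of the stories. Then $V\sim\nu$, and $Y_\alpha$ has density
$f(y)=\int\varphi(y-\alpha v)\,\nu(dv)$. Let $\gamma$ be the density of $\cN(0,c_\alpha^2\mathrm{Id})$. By Jensen's inequality
over the stories $l\ne S$, the mean of~\eqref{eq:equiv} is at most
\[
\E\log(1+e^{A+B})\le\log2+\E A_++\E B_+,\qquad
A=\log\frac{K\gamma(Y_\alpha)}{\varphi(Z)},\quad B=\log\frac{f(Y_\alpha)}{\gamma(Y_\alpha)}.
\]
Because $c_\alpha^n=K$,
\[
A=\Big[\frac\rho2(|Z|^2-n)-(1-\rho)\alpha V\cdot Z\Big]+\frac{n\rho}2(1-|V|^2).
\]
The bracket has mean zero and variance at most $n\rho^2/2+n\rho(1-\rho)\le n\rho$. Also
$1-\|V\|^2\le2(1-\|V\|)\le2\kappa$. So $\E A_+\le\sqrt{n\rho}+n\rho\kappa$.

Both $f$ and $\gamma$ are mixtures of translates of $\varphi$. Joint convexity of relative entropy, applied to an optimal
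coupling of $\nu$ and $\cN(0,\mathrm{Id}/n)$, gives $\E B=D(f\|\gamma)\le\alpha^2\kappa^2/2$. Finally
$\E B_-\le\E e^{-B}=1$. Add these bounds and use~\eqref{eq:sizes}.

(ii) Given $S=k$, let $w=v_k/|v_k|$, $N=w\cdot Z$ and $\beta_l=w\cdot(v_k-v_l)\in[1-\theta,2]$. Given $N$, the $l$-th ratio
in~\eqref{eq:equiv} has mean
\[
\exp\big(-\alpha\beta_lN-\alpha^2\beta_l^2/2\big)\le e^{2\alpha|N|}K^{-(1-\theta)^2}.
\]
Jensen's inequality gives $H(S\mid Y_\alpha)\le\log2+2\alpha+2\theta\log K$. By~\eqref{eq:sizes}, $\alpha\le2\sqrt{\log K}$. \qed

\subsection{Proof of Theorem~\ref{thm:inf}}

We have $\E[V_F\cdot P_F]=q$, $\E[V_F\cdot Z_F]=0$, $\|V_F\|\le1$ and $\|Z_F\|^2=n$. Expanding the square
gives~\eqref{eq:ellipse}. Since $P$ is an average of stories,
\[
\alpha q+t=\E[Y_\alpha\cdot P]\le\E\psi(Y_\alpha),
\]
and~\eqref{eq:psi} gives~\eqref{eq:line}.

Now consider an equilibrium. If $\xi$ is optimal under story $k$, then for every $l$,
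\begin{equation}\label{eq:ic}
\xi\cdot(v_l-v_k)=J_l(\xi)-J_k(\xi)\le u_l-u_k.
\end{equation}
So $X\cdot(V-P)$ is bounded below, and by Tonelli's theorem it is integrable with mean $\Pi$. Hence $Y\cdot(V-P)$ is integrable.
Its conditional mean given $Y$ is zero, so $\Pi=-\E[Z\cdot(V-P)]=\E[Z\cdot P]$. Finally, by~\eqref{eq:rep} and
Lemmas~\ref{lem:rd} and~\ref{lem:camo}(i),
\[
|\Pi-t|=\big|\E\big[\E[Z_\perp\mid S']\cdot V'_\perp\big]\big|\le\sqrt{2\log K}\sqrt{2\delta}\le\alpha\sqrt{2\delta}.
\]
Neither~\eqref{eq:ellipse} nor the identity $\Pi=\E[Z\cdot P]$ used the bound on $K$. \qed

\subsection{Proof of Theorem~\ref{thm:guar}}

Take $a$ from Lemma~\ref{lem:camo}(iii) with $\theta=\delta^{1/3}$. The expected payoff of the order is
$a\|V_F\|^2\ge\alpha(1-\theta-2\delta)$. Order flow consists of $Y_a$ and the independent noise $Z_\perp$. Let $Q$ be the price
that the given rule assigns to it. Then $|Q|\le1$ and $Y_a\cdot Q\le\psi(Y_a)$. So the expected cost is
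\[
\E\big[\E[aV_F\mid Y_a]\cdot Q\big]\le\rho_a\E\psi(Y_a)+\sqrt{e(a)}
\le\alpha\rho\big(1+\sqrt{2\delta}\big)+\alpha\sqrt{\frac\delta{2\theta}} .
\]
The claim follows from $\theta+2\delta+\rho\sqrt{2\delta}+\sqrt{\delta/(2\theta)}\le5\delta^{1/3}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

The order in Theorem~\ref{thm:guar} is feasible because $b\ge\alpha$. Thus $\Pi\ge\alpha(1-\rho-o(1))$, and
Theorem~\ref{thm:inf} gives
\begin{equation}\label{eq:tlow}
t\ge\alpha(1-\rho-o(1)).
\end{equation}
By~\eqref{eq:line}, $q\le\rho+o(1)$. By~\eqref{eq:ellipse}, \eqref{eq:tlow} and $\alpha^2\le n$,
\[
q(1-q)\ge t^2/n\ge\rho(1-\rho)-o(1).
\]
If $q<\rho$, then $\rho\le\frac12$ gives
\[
(\rho-q)^2\le(\rho-q)(1-\rho-q)=\rho(1-\rho)-q(1-q)\le o(1).
\]
So $q-\rho\to0$. Using~\eqref{eq:line} once more, we obtain
\begin{equation}\label{eq:qt}
q=\rho+o(1),\qquad t=\alpha(1-\rho+o(1)).
\end{equation}

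By Lemma~\ref{lem:camo}(i), $\|P_\perp\|\le\|V_\perp\|\to0$, $|\E V|\to0$ and $\Var V\to1$. Hence $\cR=q+o(1)$, which is (i).
Part (ii) follows from $\Pi=t+o(\alpha)$ and $\alpha(1-\rho)=\sqrt{n\rho(1-\rho)}$. For (iii), the right side
of~\eqref{eq:ellipse} tends to zero by~\eqref{eq:qt}. Moreover $\lambda\alpha=\rho$ and
$\|(t/n-\lambda)Z_F\|=|t-\alpha(1-\rho)|/\sqrt n\to0$. \qed

\subsection{Proof of Proposition~\ref{prop:exist}}

(i) Restrict orders to the ball of radius $b$ in the span of the stories. Strategies then form a convex set that is compact under
weak convergence. The price
\begin{equation}\label{eq:price}
P(y)=\frac{\sum_k\pi_kv_k\int e^{\xi\cdot y-|\xi|^2/2}\mu_k(d\xi)}{\sum_k\pi_k\int e^{\xi\cdot y-|\xi|^2/2}\mu_k(d\xi)}
\end{equation}
is bounded and jointly continuous in $(y,\mu)$. So $J_k(\xi)$ is jointly continuous in $(\xi,\mu)$. The best-response correspondence
has a closed graph and nonempty convex values, and therefore a fixed point \citep{glick}. An order outside the span earns the same as
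its projection. The fixed point is thus an equilibrium.

(ii) Let $\varepsilon$ be the supremum of $\|P-\lambda(\alpha V+Z_F)\|$ over all $b\ge\alpha$ and all equilibria. By
Theorem~\ref{thm:main}, $\varepsilon\to0$ along the sequence. Fix one economy, work in $F$, and write $Z$ for $Z_F$.

For each integer $j\ge\alpha$, take the equilibrium $\mu^j$ from (i) with $b=j$. The zero order is feasible and
$\Pi=\E[Z\cdot P]\le\sqrt n$, so $0\le u_k^j\le K\sqrt n$. Pass to a subsequence along which $u_k^j\to u_k$ and $\mu_k^j\to\mu_k$
vaguely, for every $k$. Let $\ell=1-K^{-1}\sum_k\mu_k(F)$ be the mass lost at infinity. By a diagonal argument there are
$R_j\to\infty$ such that, under $\mu^j$, the event $A_j=\{|X|>R_j\}$ has probability tending to $\ell$.

\emph{Step 1: little mass is lost.} Draw $(S',X')$ from the conditional law of $(S,X)$ given $Y$. Then $Z'=Y-X'$ is standard normal.
By~\eqref{eq:ic}, $\psi(X')-X'\cdot V'\le K\sqrt n$. Since $X-X'=Z'-Z$,
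\[
\psi(X)-X\cdot V'\le K\sqrt n+2|Z|+2|Z'|.
\]
So with probability tending to one as $j\to\infty$, $S'$ belongs to the list
\[
\mathcal L_j(X)=\{k:\psi(X)-X\cdot v_k\le\sqrt{R_j}\}.
\]
By general position and compactness, there is $c>0$ such that the projections of any $n+1$ stories on any unit vector have range at
least $c$. For large $j$, the list therefore has at most $n$ members on $A_j$. The list and the event $A_j$ depend only on $X$, which is
independent of $Z$. The expected maximum of at most $n$ standard normal variables is at most $\sqrt{2\log n}$, so
\[
\limsup_j\E[Z\cdot P;A_j]=\limsup_j\E[Z\cdot V';A_j]\le\sqrt{2\log n}.
\]
On the other hand, $\E[Z\cdot P;A_j]\ge\lambda n\Prob(A_j)-\varepsilon\sqrt n$ by the definition of $\varepsilon$. Hence
\[
\ell\sqrt{\rho(1-\rho)}\le\varepsilon+\sqrt{2(\log n)/n},
\]
and $\ell\to0$ along the sequence of economies. Assume from now on that $\ell<1$.

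\emph{Step 2: the limit is an equilibrium.} The integrands in~\eqref{eq:price} vanish as $|\xi|\to\infty$. So prices converge pointwise
to the expression~\eqref{eq:price} formed with the limits $\mu_k$. The expected prices $\overline P^j$ are $1$-Lipschitz, being Gaussian
averages of functions bounded by one. Thus $J_k^j\to J_k$ locally uniformly. It follows that $J_k\le u_k$ on $F$. Equality holds on the
support of $\mu_k$, because each point of that support is a limit of points in the supports of the $\mu_k^j$.

If some $\mu_k$ were zero, prices would be averages of the other stories. Then $J_k(av_k)\ge a(1-\max_{l\ne k}v_k\cdot v_l)$ would be
unbounded in $a$, a contradiction. So $\pi'_k=\mu_k(F)/[K(1-\ell)]$ is a full-support prior. The normalized measures $\mu_k/\mu_k(F)$ form an
equilibrium for $\pi'$ with $b=\infty$.

\emph{Step 3: the defect stays small.} The uniform prior equals $(1-\ell)\pi'+\ell\pi''$ for some probability vector $\pi''$. So $\pi'$ is
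within $\ell$ of it in total variation, and $H(\pi')\ge\log K+\log(1-\ell)$. The conditional entropy $H(S\mid Y_\alpha)$ is nonnegative and
concave in the prior. Under $\pi'$ it is therefore at most $\delta\log K/(1-\ell)$. The defect of $\pi'$ thus tends to zero. \qed

\subsection{Proof of Proposition~\ref{prop:large}}

Let $K_0=\lfloor2^{n/2}\rfloor$, and let $\alpha_0\sim\sqrt n$ be the corresponding scale in~\eqref{eq:const}. Define $\Delta$ and $e$ as before,
for the economy with all $K$ stories. Inequality~\eqref{eq:ea} holds for any $K$.

Mutual information is concave in the prior, and the uniform prior is the average of the uniform priors on subsets of size $K_0$. By
Proposition~\ref{prop:spread}(i), the mean of $\Delta(\alpha_0)\ge0$ is therefore $o(n)$. The mean of $|\E V|^2$ is $1/K$. So with probability
tending to one, $\Delta(\alpha_0)=o(n)$ and $|\E V|=o(1)$.

On this event, \eqref{eq:ea} and the mean value theorem give $a=(\frac34+o(1))\sqrt n$ with $e(a)=o(n)$. Argue as in the proof of
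Theorem~\ref{thm:guar}, using $\psi(y)\le|y|$. The order $aV$ earns at least
\[
a-\rho_a\sqrt{n+a^2}-\sqrt{e(a)}=\Big(\frac34-\frac9{25}\cdot\frac54-o(1)\Big)\sqrt n=(0.3-o(1))\sqrt n .
\]
Here $\Pi=t$, so~\eqref{eq:ellipse} gives $q(1-q)\ge0.09-o(1)$. Since $\cR=q+o(1)$, the claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:impact}}

Draw $S'$ given $Y$, and let $G=G_\alpha$ be as in Lemma~\ref{lem:camo}(ii), with independent randomizations. By~\eqref{eq:rep}
and~\eqref{eq:qt},
\begin{equation}\label{eq:match}
\E[V'\cdot Y_\alpha]=\alpha q+t=\alpha(1+o(1)).
\end{equation}
Hence $\|\E[G\mid S']\|\ge\E[V'\cdot G]=(1+o(1))\sqrt{n\rho}$. By~\eqref{eq:rd} and~\eqref{eq:sizes},
\begin{equation}\label{eq:full}
I(S';G)\ge-\frac n2\log\big(1-\rho+o(\rho)\big)=(1-o(1))\log K.
\end{equation}
The vector $G$ is independent of $Z_\perp$. Therefore
\[
I(S';G)+I(S';Z_\perp)\le I(S';G,Z_\perp)\le\log K.
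\]
So $I(S';Z_\perp)=o(\log K)$, and Lemma~\ref{lem:rd} gives $\|\E[Z_\perp\mid S']\|=o(\alpha)$.

Let $M=\E[\alpha V+Z\mid S']$. Since $\|V_\perp\|\to0$, we have $\|M_\perp\|=o(\alpha)$. Also $M_F=\E[Y_\alpha\mid S']$, so
$\|M_F\|\le\alpha(1+\sqrt{2\delta})$ by Lemmas~\ref{lem:rd} and~\ref{lem:camo}(ii). By~\eqref{eq:match},
$\E[V'\cdot M_F]=\alpha(1+o(1))$. Expanding $\|M_F-\alpha V'\|^2$ now gives
\begin{equation}\label{eq:M}
\|M-\alpha V'\|=o(\alpha).
\end{equation}

(i) The pairs $(S',Y)$ and $(S,Y)$ have the same law, and $S'$ is independent of $(S,Z)$ given $Y$. Also $\E[Z\mid S]=0$. So on $\{S'=k\}$,
\[
M=\E\big[\alpha P+\E[Z\mid Y]\bigm|S=k\big]=\E[\alpha P+\widetilde X\mid S=k].
\]
Since $S$ and $S'$ have the same law, (i) is a restatement of~\eqref{eq:M}.

(ii) Differentiating the Gaussian likelihood ratio gives $\Lambda h=\E[P\,(Z\cdot h)]$. By~\eqref{eq:rep},
$\Lambda=\E[V'\otimes\E[Z\mid S']]$ and $\E[V'\otimes V]=\E[P\otimes P]$. Since $C=\E[V'\otimes V']-\E[P\otimes P]$,
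\[
\Lambda-\alpha C=\E\big[V'\otimes(M-\alpha V')\big].
\]
The trace norm of the right side is at most $\|M-\alpha V'\|=o(\alpha)$.

Finally, $\|\E[V-P\mid S]\|\ge\E[V\cdot(V-P)]=\|C\|_{\rm tr}=1-\rho+o(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:eff}}

The derivation of~\eqref{eq:full} applies equally when $S'$ is drawn given $P$. In that case $S'$ is independent of $G$ given $P$. By the data
processing inequality,
\[
I(S;P)=I(S';P)\ge I(S';G)\ge(1-o(1))\log K.
\]
Since $I(S;P)\le\log K$, the first claim follows.

For the second, draw $S'$ given $Y$, so that $\cI=\Prob(S'=S)$. Fix $\theta\in(0,1)$ and let $a=(1-\theta)\alpha$. By~\eqref{eq:rep}
and~\eqref{eq:qt},
\[
\E[V'\cdot Y_a]=aq+t=\alpha(1-\rho\theta+o(1)).
\]
We split this expectation according to whether $S'=S$. First,
\[
\E[V'\cdot Y_a;S'=S]\le a\cI+\E|V\cdot Z_F|\le a\cI+1.
\]
Next, by Lemma~\ref{lem:camo}(ii), Lemma~\ref{lem:rd} and (F4),
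\begin{align*}
\E[V'\cdot Y_a;S'\ne S]&\le c_a\E[\psi(G_a);S'\ne S]+\alpha\sqrt{2\delta}\\
&\le c_a\big((1-\cI)\sqrt{n\rho}+1\big)+\alpha\sqrt{2\delta}.
\end{align*}
Here $c_a\sqrt{n\rho}/\alpha=\sqrt{1-2\rho\theta+\rho\theta^2}\le1-\rho\theta+\theta^2$. Add the two bounds and divide by $\alpha$, which tends to
infinity:
\[
1-\rho\theta\le(1-\theta)\cI+(1-\cI)(1-\rho\theta)+\theta^2+o(1).
\]
That is, $\theta(1-\rho)\cI\le\theta^2+o(1)$. So $\limsup\cI\le2\theta$, and $\theta$ was arbitrary. \qed

\subsection{Proof of Corollary~\ref{cor:der}}

The normalized stories are uniform on a product of $m$ spheres of radius $m^{-1/2}$. Couple each block along rays with a standard normal
vector $G$ in $\mathbb R^{n_0}$, scaled by $n^{-1/2}$. This gives
\[
\kappa^2\le\E\big(|G|/\sqrt{n_0}-1\big)^2\le\E\big(|G|^2/n_0-1\big)^2=2/n_0.
\]
By Proposition~\ref{prop:spread}(i), $\delta\to0$ in probability. Theorem~\ref{thm:main} applies with $\rho=1-2^{-1/m}$, and its part (ii) gives
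the profit.

Let a superscript $1$ denote the first block. By Theorem~\ref{thm:main}(iii),
\[
\|V^1-P^1\|^2=\frac{(1-\rho)^2}m+\lambda^2n_0+o(1)=\frac{1-\rho}m+o(1).
\]
Also $\Var V^1=1/m+o(1)$ by Lemma~\ref{lem:camo}(i). Hence $\Var P^1/\Var V^1\to\rho$. \qed

\end{document}
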